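# Variable selection for Gaussian spatial models with unknown covariance parameters: the sparsity threshold of the whitened LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

This work concerns sign recovery in a linear regression with dependent Gaussian errors, such as Conditional or Simultaneous Auto-Regressive (CAR or SAR) errors. The covariance is an unknown member of a known family of moderate range, whose precision matrices span a space of fixed dimension. We keep the usual design conditions, irrepresentability included, and assume that the LASSO whitened by the true covariance recovers the signs with a margin. From the same single sample we build a covariance estimator. It converges at the parametric rate, and the plug-in LASSO is sign consistent, as soon as the number $p^*$ of active variables is negligible compared with an effective rank $r$ of the family. The total number $p$ of covariates does not enter this condition, so $p^*\log p$ may exceed the sample size $n$. For CAR and SAR errors with any symmetric weight matrix $W$ of norm one, and parameters in fixed compact intervals, $r$ has the order of $\|W\|_F^2$. This order is the threshold: if $p^*/r\to\infty$, there are designs satisfying the same conditions on which no method is sign consistent. For the triangulation weights of Gonella, Bourel and Bel, the admissible sparsity rises from $O(n^{1/4})$ to $o(n)$, and the root-$n$ accuracy that their theorem assumes becomes a conclusion.

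*Keywords:* LASSO, Sign Consistency, Spatial Statistics, Unknown Covariance

## 1. Introduction

Georeferenced data sets often contain many more covariates than a model can usefully retain. The LASSO [1] is the standard tool for discarding the irrelevant ones, and it is well understood for independent errors of known variance. The role of the irrepresentable condition in sign recovery is identified in [2], and sharp conditions on the penalty and on the smallest coefficient are given in [3].

Spatial errors are dependent, and their covariance is unknown. Penalized likelihood is studied in [4] for lattice data and in [5] for geostatistical data, while [6] and [7] treat high-dimensional spatial autoregressions. Building on [8], Gonella, Bourel and Bel [9] whiten the data with an estimated covariance and give a sign consistency theorem for the resulting LASSO. It allows $p^*=O(n^{1/4})$ active variables among $p$. It also assumes an estimator of the precision matrix with error $O_P(n^{-1/2})$.

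This assumption is difficult to meet, because the covariance must be learned from the residuals of a high-dimensional fit. Feasible versions for serially correlated errors are analysed in [10] and [11]. The bound of [11] on the autoregressive parameter has order $\sqrt{p^*\log p/n}$ and requires $n\gtrsim p^*\log p$. The same restriction appears when only a variance is unknown, both for the square-root LASSO [12] and for the sign recovery result of [13]. For prediction, an unknown variance has an unavoidable cost in ultra-high dimension [14]. The variance estimator of [15] needs no sparsity, but relies on a Gaussian random design.

We show that the factor $\log p$ can be removed for sign recovery with a deterministic design. The errors are Gaussian, with covariance in a known low-dimensional family, and the LASSO that knows the covariance is assumed to succeed with a margin under the usual design conditions. A data-driven whitening then succeeds as well when $p^*=o(r)$, where $r$ is an effective rank of the family. A converse shows that this order is the right one, in the worst case over designs, for CAR and SAR models with symmetric weights. Section 2 gives the procedure and these results. Section 3 computes the threshold for several neighbourhood structures, and section 4 discusses the limits of the results. The proofs for general covariance families are in the supplementary material at the end of the paper.

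## 2. Variable selection for dependent errors with unknown covariance

The model is

$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma),\tag{1}$$

with a deterministic $n\times p$ matrix $X$ whose columns are $X_j$. Let $z^*=\operatorname{sign}(\beta)$, let $A^*$ be the support of $\beta$, and let $p^*=|A^*|\ge1$. Everything not called a constant may depend on $n$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $S_+$ for the positive part of a symmetric matrix $S$.

For a positive definite $\Gamma$ and $\lambda>0$, the *$\Gamma$-LASSO* minimizes

$$\|\Gamma^{-1/2}(Y-Xb)\|^2+2\lambda\|b\|_1.\tag{2}$$

It is *sign consistent* if, with probability tending to one, the minimizer is unique and has sign $z^*$. We call the $\Sigma$-LASSO the oracle.

The matrix $\Sigma$ belongs to a known family $\mathcal F$ of positive definite matrices. Put $\varphi(x)=1-\min(x,1/x)$. If $\rho_1,\dots,\rho_n$ are the eigenvalues of $\Lambda^{-1}\Gamma$, set

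$$d(\Gamma,\Lambda)^2=\sum_i\varphi(\rho_i)^2,\qquad d_\infty(\Gamma,\Lambda)=\max_i\varphi(\rho_i).$$

Both are symmetric in $\Gamma$ and $\Lambda$. They measure relative error in Frobenius and operator norm, since

$$\varphi(x)\le|x-1|\quad(x>0),\qquad |x-1|\le2\varphi(x)\quad(1/2\le x\le2).\tag{3}$$

Throughout, $r\in(0,n]$ is a number such that

$$d(\Gamma,\Lambda)^2\ge r\,d_\infty(\Gamma,\Lambda)^2\qquad\text{for all }\Gamma,\Lambda\in\mathcal F.\tag{4}$$

The largest such number is the *effective rank* of $\mathcal F$.

Let $z\in\{-1,0,1\}^p$ have a support $A$, possibly empty, for which $X_A$ has independent columns. Define

$$b_\Gamma(y)=(X_A^\top\Gamma^{-1}X_A)^{-1}(X_A^\top\Gamma^{-1}y-\lambda z_A),\qquad e_\Gamma(y)=y-X_Ab_\Gamma(y),$$

and the *cell*

$$\mathcal C_\Gamma(z)=\{y:\ z_jb_\Gamma(y)_j>0\text{ for }j\in A,\quad |X_j^\top\Gamma^{-1}e_\Gamma(y)|<\lambda\text{ for }j\notin A\}.$$

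These are the optimality conditions of (2), with strict inequalities. If $Y\in\mathcal C_\Gamma(z)$, the minimizer is unique and has sign $z$. Indeed all minimizers share the same residual, so they vanish outside $A$, and $X_A$ is injective. For a given $\Gamma$ the cells are therefore disjoint. Write $B_\Gamma(Y,t)=\{y:\|\Gamma^{-1/2}(y-Y)\|\le t\}$.

The procedure is as follows.

- **Step 1.** Before seeing $Y$, choose a maximal subset $\mathcal G\subset\mathcal F$ whose distinct elements satisfy $d>1/4$. In each pair from $\mathcal G$, designate a *quieter* element $\Gamma$ so that, with $\Lambda$ the other one and $Q=\Gamma^{1/2}\Lambda^{-1}\Gamma^{1/2}$,
$$\|(I-Q)_+\|_F^2\ge d(\Gamma,\Lambda)^2/2.\tag{5}$$
This is possible because exchanging the two matrices inverts the eigenvalues of $Q$.

- **Step 2.** Fit the $\Gamma$-LASSO for each $\Gamma\in\mathcal G$. Call $\Gamma$ *stable* if $B_\Gamma(Y,1)$ lies in a cell $\mathcal C_\Gamma(z)$ whose support $A$ has at most $r/4$ elements.

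- **Step 3.** For each pair of stable matrices, let $\Gamma$ be the quieter one and $A$ its selected support. Let $P$ be the orthogonal projector onto the orthogonal complement of the columns of $\Gamma^{-1/2}X_A$, and set
$$R=P\Gamma^{-1/2}Y,\qquad H=\big(P(I-Q)P\big)_+,\qquad f=\|H\|_F.$$
Declare that $\Gamma$ beats $\Lambda$ if
$$R^\top(H-H^2)R\le\operatorname{tr}(H-H^2)+f^2/4\quad\text{and}\quad R^\top H^2R\le2f^2.\tag{6}$$
Otherwise $\Lambda$ beats $\Gamma$.

- **Step 4.** The score of a stable matrix is the largest value of $d$ between it and a stable matrix that beats it, or zero if none does. Let $\widehat\Sigma$ be a stable matrix of smallest score, or any element of $\mathcal G$ if none is stable.

- **Step 5.** Return the $\widehat\Sigma$-LASSO.

Let $C=X_{A^*}^\top\Sigma^{-1}X_{A^*}/n$ and

$$m_j=|\beta_j|-\frac\lambda n\,z_j^*\,(C^{-1}z^*_{A^*})_j,\qquad j\in A^*.$$

Thus $m_j$ is what remains of $|\beta_j|$ after the shrinkage of the oracle.

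**Theorem 1 (Sign consistency without a given covariance estimator).** *Consider model (1) with $\Sigma\in\mathcal F$. Suppose that for some positive constants $M_1,M_2,M_3,\delta,\eta,q$:*

1. *$X_j^\top\Sigma^{-1}X_j/n\le M_1$ for all $j$;*
2. *the smallest eigenvalue of $C$ is at least $M_2$;*
3. *$|X_j^\top\Sigma^{-1}X_{A^*}C^{-1}z^*_{A^*}|/n\le1-\delta$ for $j\notin A^*$;*
4. *$m_j\ge M_3\lambda/n$ for $j\in A^*$;*
5. *the $\Sigma$-LASSO is sign consistent for the data $X\beta+(1+\eta)\varepsilon$;*
6. *the inverses of the elements of $\mathcal F$ span a space of dimension at most $q$, and $\Gamma\preceq\kappa\Lambda$ for all $\Gamma,\Lambda\in\mathcal F$, with $\log\kappa=o(\sqrt r)$;*
7. *$p^*=o(r)$.*

*Then the $\widehat\Sigma$-LASSO is sign consistent, and*

$$\|\Sigma^{1/2}\widehat\Sigma^{-1}\Sigma^{1/2}-I\|_F=O_P(1).\tag{7}$$

*The same holds if each $\Gamma$ uses its own penalty $\lambda(\Gamma)=\lambda_0\max_j\|\Gamma^{-1/2}X_j\|$, for a deterministic $\lambda_0$, the conditions being read with $\lambda=\lambda(\Sigma)$.*

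Conditions 1 to 3 are conditions 1, 2 and 5 of [9], the third being the irrepresentable condition. Conditions 4 and 5 concern the oracle alone, and $\eta$ may be arbitrarily small. A union bound on the inequalities (S1) below shows that condition 5 holds if $p\to\infty$ and, for a constant $\eta_1>\eta$,

$$\lambda\ge\frac{1+\eta_1}{\delta}\sqrt{2M_1n\log p},\qquad \min_jm_j\ge(1+\eta_1)\sqrt{\frac{2\log p}{M_2n}}.\tag{8}$$

These are requirements of the type found in [3] for known noise. If $\|C^{-1}z^*_{A^*}\|_\infty$ is bounded, they allow coefficients of order $\sqrt{\log p/n}$.

Conditions 6 and 7 are the price of not knowing $\Sigma$, and neither involves $p$. No restricted eigenvalue condition or bound on the row sums of $X^\top X/n$ is needed. The procedure does not use $p^*$, and the penalty $\lambda(\Gamma)$ can be set without knowing the noise level.

Step 4 is Birgé's construction of an estimator from pairwise tests [16]. Working inside a polyhedral selection event comes from post-selection inference [17], and comparing the Gaussian measure of a set with that of a dilate is familiar from small ball estimates [18]. The new ingredient is Lemma 3. It bounds the probability of a wrong decision inside each cell by a small multiple of the probability of that cell. Since the cells are disjoint, their number plays no role, and this removes $\log p$.

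Part of the proof also applies to a covariance estimator supplied from elsewhere.

**Proposition 1.** *Assume conditions 1 to 5. Let $\widetilde\Sigma$ be a random positive definite matrix, depending on $Y$ in any way, such that*

$$\|\Sigma^{1/2}\widetilde\Sigma^{-1}\Sigma^{1/2}-I\|=o_P\big(\min(\lambda/n,\ 1/\sqrt{p^*})\big).$$

*Then the $\widetilde\Sigma$-LASSO is sign consistent.*

This contains Theorem 1 of [9] when $\log p=o(\lambda^2/n)$. The assumptions there give a relative error $O_P(n^{-1/2})$, $\lambda/\sqrt n\to\infty$, $p^*=O(n^{1/4})$ and $\min_{j\in A^*}|\beta_j|\gg\sqrt{p^*}\lambda/n$. Condition 4 follows, and condition 5 follows by the union bound. Some restriction on $p$, which [9] does not state, is necessary. With $\Sigma=I$, $X=\sqrt n\,I$, $p^*=1$ and $\lambda^2/n=\sqrt{\log n}$, even the oracle selects false variables.

The next result applies to every selection method.

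**Theorem 2 (Impossibility).** *Let $2\le s\le n-1$, and let $\Sigma_0,\Sigma_1$ be positive definite with*

$$d(\Sigma_0,\Sigma_1)\to0,\qquad \sqrt s\,d_\infty(\Sigma_0,\Sigma_1)\to\infty.$$

*For large $n$ there are a design with $p=s+1$, a penalty $\lambda$, and vectors $\beta^0,\beta^1$ with different supports of size $s$, such that:*

- *both $(\beta^0,\Sigma_0)$ and $(\beta^1,\Sigma_1)$ satisfy conditions 1 to 5, with $M_1=2$, $M_2=1/2$, $\delta=1/3$ and $M_3=\eta=1$;*
- *the total variation distance between the two laws of $Y$ tends to zero.*

*Hence every estimator of the support errs with probability at least $1/2-o(1)$ under one of the two models, although the oracle is sign consistent under both.*

### 2.1. Spatial case

Let $W\ne0$ be symmetric with zero diagonal and $\|W\|\le1$. The CAR model ($k=1$) and the SAR model ($k=2$) have covariance

$$\Sigma_{\theta,\sigma}=\sigma^2(I-\theta W)^{-k}.$$

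Let $\mathcal F$ correspond to $\theta\in[\theta_-,\theta_+]\subset(-1,1)$ and $\sigma\in[\sigma_-,\sigma_+]\subset(0,\infty)$, and put $\bar\theta=\max(|\theta_-|,|\theta_+|)$. The precision matrices lie in the span of $I,W,W^2$, so we may take

$$q=3,\qquad \kappa=\Big(\frac{2\sigma_+}{(1-\bar\theta)\sigma_-}\Big)^2.$$

Define

$$G_\theta=W(I-\theta W)^{-1},\qquad r_W=\min_{\theta_-\le\theta\le\theta_+}\frac{\|G_\theta\|_F^2}{\|G_\theta\|^2}.$$

If $\bar\theta$ stays away from 1, then $r_W$ has the order of the stable rank $\|W\|_F^2/\|W\|^2$.

**Corollary 1 (Threshold for CAR and SAR errors).**

*(a) Inequality (4) holds with $r=r_W/400$. Under conditions 1 to 5, if $p^*=o(r_W)$ and $\log\kappa=o(\sqrt{r_W})$, the $\widehat\Sigma$-LASSO is sign consistent and*

$$\hat\theta-\theta=O_P(1/\|G_\theta\|_F),\qquad \hat\sigma/\sigma-1=O_P(n^{-1/2}).$$

*(b) Suppose that $(\theta_+-\theta_-)\|W\|$ is bounded away from zero, $s\le n-1$ and $s/r_W\to\infty$. Then $\mathcal F$ contains two matrices to which Theorem 2 applies. No method is then uniformly sign consistent over the models that satisfy conditions 1 to 5, with the constants of Theorem 2 and $p^*=s$.*

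For fixed parameter intervals, $\kappa$ is constant and its condition follows from $p^*=o(r_W)$.

*Proof.* Let $\omega_i$ be the eigenvalues of $W$ and $g_i=\omega_i/(1-\theta\omega_i)$. The eigenvalues of $\Sigma_{\tilde\theta,\tilde\sigma}^{-1}\Sigma_{\theta,\sigma}$ are $\rho_i=(1+v_i)^k$, where

$$v_i=c+\tilde c\,g_i>-1,\qquad c=(\sigma/\tilde\sigma)^{2/k}-1,\qquad \tilde c=-(1+c)(\tilde\theta-\theta).$$

We have $(1-\theta\omega_i)v_i=c+(\tilde c-c\theta)\omega_i$ and $\sum_i\omega_i=0$. Summing squares gives $4\|v\|^2\ge nc^2$. Since $r_W\le n$, it follows that

$$\sqrt n|c|\le2\|v\|,\qquad |\tilde c|\,\|g\|\le3\|v\|,\qquad \|v\|_\infty\le5\|v\|/\sqrt{r_W}.\tag{9}$$

Next, $\varphi(1+v_i)$ lies between $\frac12\min(1,|v_i|)$ and $\min(1,|v_i|)$, and $\varphi(x)\le\varphi(x^2)\le2\varphi(x)$. Therefore

$$\tfrac12\min(1,|v_i|)\le\varphi(\rho_i)\le2\min(1,|v_i|).\tag{10}$$

Combining (9) and (10),

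$$d^2\ge\frac{\|v\|^2}{4\max(1,\|v\|_\infty)^2}\ge\frac{r_W}{100}\min(1,\|v\|_\infty)^2\ge\frac{r_W}{400}\,d_\infty^2.$$

Theorem 1 thus applies. For $(\tilde\theta,\tilde\sigma)=(\hat\theta,\hat\sigma)$, (7) and $|v_i|\le|\rho_i-1|$ give $\|v\|=O_P(1)$. The rates follow from (9).

For (b), take $\theta$ attaining $r_W$, and $\tilde\sigma=\sigma$. Choose $\tilde\theta$ so that $\|v\|_\infty=|\tilde\theta-\theta|\,\|g\|_\infty=(sr_W)^{-1/4}$. This is possible inside the interval for large $n$, because $\|g\|_\infty\ge\|W\|/2$. By (10), $d\le2(r_W/s)^{1/4}\to0$ and $\sqrt s\,d_\infty\ge\frac12(s/r_W)^{1/4}\to\infty$. ∎

## 3. Examples

Table 1 gives the order of $r$ in four cases. The parameter intervals are fixed, except for $\theta$ in the last row.

| Error model | Order of $r$ |
|---|---|
| Independent errors with unknown variance | $n$ |
| CAR or SAR on any planar triangulation, with the weights of [9] | $n$ |
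| CAR or SAR on a $D$-regular graph, with weights $1/D$ | $n/D$ |
| CAR or SAR on the square torus, with weights $1/4$ and $0\le\theta\le1-\tau$, $\tau\le1/2$ | $1+n\tau$ |

Table 1: Order of the effective rank.

**Independent errors.** For $\mathcal F=\{\sigma^2I:\sigma_-\le\sigma\le\sigma_+\}$, all the $\rho_i$ coincide and $r=n$. Take $\sigma=1$, $X=\sqrt n\,I$ and $p^*=\lfloor n/\sqrt{\log n}\rfloor$, with nonzero coefficients equal to a large multiple of $\sqrt{\log n/n}$. By (8), Theorem 1 applies, although $p^*\log p/n\to\infty$.

The square-root LASSO minimizes $\|Y-Xb\|/\sqrt n+\lambda_1\|b\|_1$. On this design its optimality conditions allow at most $\lambda_1^{-2}$ nonzero coefficients. At its usual level $\lambda_1\ge\sqrt{2\log p/n}$, it therefore cannot recover the support.

**Triangulations.** In [9], neighbours $i,j$ receive the weight $1/\max(\deg i,\deg j)$. Row sums are at most one, so $\|W\|\le1$.

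Call a vertex heavy if its degree exceeds 84, and light otherwise. By planarity there are $h\le n/14$ heavy vertices, and at most $3h$ edges between them. A light vertex with only heavy neighbours lies on a triangular face opposite such an edge, so there are at most $6h$ of these vertices. At least $n-7h\ge n/2$ rows of $W$ thus have an entry of at least $1/84$, and $\|W\|_F^2\ge n/(2\cdot84^2)$.

Under conditions 1 to 5, $p^*=o(n)$ therefore suffices on every triangulation, whatever its maximal degree. Both $\hat\theta$ and $\hat\sigma$ are root-$n$ consistent. As $W$ has bounded row sums, the maximal absolute row sum of $\widehat\Sigma^{-1}-\Sigma^{-1}$ is $O_P(n^{-1/2})$. This is condition 10 of [9].

**Regular graphs.** Here $\|W\|=1$ and $\|W\|_F^2=n/D$. The resulting rate $\sqrt{D/n}$ for $\hat\theta$ is familiar from low-dimensional spatial autoregressions with many neighbours [19].

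**Strong dependence.** On the torus, the eigenvalues are indexed by integers $|i|,|j|\le\sqrt n/2$ and satisfy $1-\omega_{ij}\asymp(i^2+j^2)/n$. For $\theta=1-t\ge1/2$,

$$\frac{\|G_\theta\|_F^2}{\|G_\theta\|^2}\asymp\sum_{i,j}\omega_{ij}^2\Big(1+\frac{i^2+j^2}{nt}\Big)^{-2}\asymp1+nt.$$

For $0\le\theta\le1/2$ the ratio has order $n$. Corollary 1(a) thus covers $p^*=o(n\tau)$ whenever $n\tau/\log^2n\to\infty$, even though the spectrum of $\Sigma$ may be unbounded.

## 4. Discussion and conclusion

The threshold has a simple reading. The covariance can be learned with relative error $r^{-1/2}$ in operator norm. The irrepresentable condition involves a sign vector of length $\sqrt{p^*}$, so this error can move it by $\sqrt{p^*/r}$. When this ratio vanishes, Theorem 1 transfers the success of the oracle to a feasible procedure. When it diverges in a CAR or SAR model, two indistinguishable covariances can designate different supports.

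The results have limits. They use Gaussian errors, a correctly specified family of fixed dimension, and the irrepresentable condition. The boundary case $p^*\asymp r$ is not settled. Theorem 2 is a worst-case statement, and its weakest coefficient may exceed $n^{-1/2}$ only by a slowly growing factor. Particular designs or stronger signals may allow more variables.

By Lemma 4, $|\mathcal G|$ is polynomial in $n$ when $\kappa$ is. Given $\mathcal G$, the procedure then needs polynomially many LASSO fits and eigendecompositions. Its constants were chosen for the proofs, and its finite-sample performance has not been studied.

## Supplementary material: proofs

### S.1. The margin of the oracle

Put $\tilde X=\Sigma^{-1/2}X$ and $\xi=\Sigma^{-1/2}\varepsilon\sim N(0,I)$. Let $P_*$ project onto the orthogonal complement of the columns of $\tilde X_{A^*}$, and let $u=\tilde X_{A^*}C^{-1}z^*_{A^*}/n$. For the sign vector $z^*$, the whitened residual is

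$$\tilde e=\Sigma^{-1/2}e_\Sigma(Y)=P_*\xi+\lambda u.$$

A point $X\beta+\Sigma^{1/2}h$ lies in $\mathcal C_\Sigma(z^*)$ exactly when

$$-z_j^*\big((nC)^{-1}\tilde X_{A^*}^\top h\big)_j<m_j\quad(j\in A^*),\qquad \pm\tilde X_j^\top P_*h<\lambda(1\mp\tilde X_j^\top u)\quad(j\notin A^*).\tag{S1}$$

Under conditions 1 to 4, the two kinds of linear forms have norms at most $(nM_2)^{-1/2}$ and $(nM_1)^{1/2}$. Their right sides are at least $M_3\lambda/n$ and $\delta\lambda$. Write these inequalities as $a_i^\top h<t_i$, and let $L=\min_{a_i\ne0}t_i/\|a_i\|$.

**Lemma 1.** *Under conditions 1 to 5, $L\to\infty$, and there is a constant $K$ such that $\lambda/\sqrt n\le KL$ and $\lambda\|u\|\le K\sqrt{p^*}L$. If $\zeta\sqrt{p^*}\to0$, then with probability tending to one,*

$$B_\Sigma\Big(Y,\frac{\eta L}{2+2\eta}\Big)\subset\mathcal C_\Sigma(z^*),$$

*simultaneously for the cells built with any penalty in $[(1-\zeta)\lambda,(1+\zeta)\lambda]$.*

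*Proof.* The bounds following (S1) give $L\ge\min(M_3\sqrt{M_2},\delta/\sqrt{M_1})\,\lambda/\sqrt n$. Also $\|u\|^2\le p^*/(nM_2)$. This provides $K$.

Sign recovery implies (S1) with weak inequalities, and equality has probability zero because every $t_i$ is positive. By condition 5, the event

$$(1+\eta)\,a_i^\top\xi<t_i\quad\text{for all }i$$

has probability tending to one. Its complement has probability at least $\Pr(N(0,1)\ge L/(1+\eta))$, so $L\to\infty$. On this event, $\|h\|\le\eta L/(2+2\eta)$ implies

$$a_i^\top(\xi+h)<\frac{2+\eta}{2+2\eta}\,t_i.$$

A relative change of at most $\zeta$ in the penalty changes $m_j$ by at most $\zeta\sqrt{p^*}\,m_j/(M_2M_3)$. It changes the other $t_i$ by at most $\zeta t_i$. All the $t_i$ are thus multiplied by $1+o(1)$, uniformly, and the inclusion follows. ∎

**Lemma 2.** *Let $D=\Sigma^{1/2}\Gamma^{-1}\Sigma^{1/2}-I$ satisfy $\|D\|\le1/2$. With the same penalty in both cells and in $\tilde e$,*

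$$B_\Sigma(Y,\,3+2\|D\tilde e\|)\subset\mathcal C_\Sigma(z^*)\quad\Longrightarrow\quad B_\Gamma(Y,1)\subset\mathcal C_\Gamma(z^*).$$

*Proof.* Change coordinates so that $\Sigma=I$ and $\Gamma^{-1}=I+D$. Let $y\in B_\Gamma(Y,1)$, so that $\|y-Y\|\le\sqrt2$. Put $e=e_\Gamma(y)$, $e_0=e_I(y)$ and $\Delta=e-e_0$.

The vector $\Delta$ lies in the column space of $X_{A^*}$, and

$$X_{A^*}^\top(I+D)e=\lambda z^*_{A^*}=X_{A^*}^\top e_0.$$

Hence $\Delta^\top(I+D)\Delta=-\Delta^\top De_0$, which gives $\|\Delta\|\le2\|De_0\|$. Since $e_0=\tilde e+P_*(y-Y)$,

$$\|De\|\le2\|De_0\|\le2\|D\tilde e\|+\sqrt2.$$

The point $y_1=y+De$ is therefore within $3+2\|D\tilde e\|$ of $Y$, and belongs to $\mathcal C_I(z^*)$.

Now $y_1-X_{A^*}b_\Gamma(y)=\Gamma^{-1}e$ and $X_{A^*}^\top\Gamma^{-1}e=\lambda z^*_{A^*}$. It follows that $b_I(y_1)=b_\Gamma(y)$ and $e_I(y_1)=\Gamma^{-1}e$. The inequalities stating $y_1\in\mathcal C_I(z^*)$ are thus the ones stating $y\in\mathcal C_\Gamma(z^*)$. ∎

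*Proof of Proposition 1.* Lemma 2 is deterministic, so it applies to $\Gamma=\widetilde\Sigma$. We have $\|D\|=o_P(1)$ and $\|\xi\|=O_P(\sqrt n)$. By Lemma 1,

$$\|D\tilde e\|\le\|D\|\big(\|\xi\|+K\sqrt{p^*}L\big)=o_P(L).$$

Lemmas 1 and 2 give $Y\in\mathcal C_{\widetilde\Sigma}(z^*)$ with probability tending to one. ∎

### S.2. The pairwise test

**Lemma 3.** *Let $\Gamma$ be the quieter of two distinct matrices $\Gamma,\Lambda\in\mathcal G$, and let $d=d(\Gamma,\Lambda)$. The following hold for every design and every penalty.*

*(i) Let $Y\sim N(X\beta,\Gamma)$ and $p^*\le r/4$. Then (6), computed with $A=A^*$, fails with probability at most $10e^{-d/8}$.*

*(ii) Let $Y\sim N(\mu,\Lambda)$, with any $\mu\in\mathbb R^n$. The probability that $\Gamma$ is stable and (6) holds for its selected support is at most $10e^{-d/8}$.*

*Proof.* Fix a support $A$ with $|A|\le r/4$, and let $V$ be the range of $P$. The matrix $H$ has range in $V$ and satisfies $0\preceq H\preceq I$. Since $P(I-Q)PH=H^2$,

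$$PQH=H-H^2,\qquad HQH=H^2-H^3\preceq H^2.\tag{S2}$$

By Cauchy's interlacing theorem [20], the $i$th largest eigenvalue of the compression of $I-Q$ to $V$ is at least the $(i+|A|)$th largest eigenvalue of $I-Q$. With (4) and (5), this gives

$$f^2\ge d^2/2-|A|\,d_\infty^2\ge d^2/4.\tag{S3}$$

(i) Here $R$ has the law of $P\xi$ with $\xi\sim N(0,I)$. Lemma 1 of [21] states that, for nonzero $S\succeq0$ and $x>0$,

$$\Pr\big(\xi^\top S\xi\ge\operatorname{tr}S+2\|S\|_F\sqrt x+2\|S\|x\big)\le e^{-x}.$$

Apply it to $S=H-H^2$ and $S=H^2$, with $x=f^2/100$. In both cases $\|S\|_F\le f$ and $\|S\|\le1$, so the deviation term is at most $0.22f^2$. The failure probability is at most $2e^{-d^2/400}\le10e^{-d/8}$.

(ii) Change coordinates so that $\Gamma=I$. Then $Y$ is Gaussian with precision $Q$. Fix a cell $\mathcal C=\mathcal C_\Gamma(z)$ with $|A|\le r/4$. Let $E$ be the set of points that satisfy (6) for this support and whose closed unit ball lies in $\mathcal C$. We claim that

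$$\Pr(Y\in E)\le e^{1/6-f/4}\,\Pr(Y\in\mathcal C).\tag{S4}$$

Write $y=w+R$ with $w\in V^\perp$ and $R\in V$, and fix $w$. As a function of $R$, the density of $Y$ is proportional to

$$g(R)=\exp\big(-\tfrac12R^\top QR+a^\top R\big)$$

for some vector $a$. Let $E_w,\mathcal C_w\subset V$ be the slices of $E$ and $\mathcal C$. We may assume that $E_w$ has positive Lebesgue measure in $V$. Let $\mathbb E_w$ denote expectation under the probability density proportional to $g$ on $E_w$, and let $\bar R=\mathbb E_wR$.

Dilate about this barycentre:

$$\Psi(R)=R+tH(R-\bar R),\qquad t=\frac1{3f}.$$

On $E_w$ we have $\|HR\|\le\sqrt2f$, and hence also $\|H\bar R\|\le\sqrt2f$. So $\Psi$ moves each point of $E_w$ by at most $2\sqrt2/3<1$, and $\Psi(E_w)\subset\mathcal C_w$. A change of variables and Jensen's inequality give

$$\frac{\int_{\mathcal C_w}g}{\int_{E_w}g}\ \ge\ \det(I+tH)\,\exp\Big(\mathbb E_w\log\frac{g(\Psi(R))}{g(R)}\Big).\tag{S5}$$

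With $Z=R-\bar R$,

$$\log\frac{g(\Psi(R))}{g(R)}=t(a-Q\bar R)^\top HZ-t\,Z^\top QHZ-\frac{t^2}2Z^\top HQHZ.$$

The first term has mean zero, which eliminates the unknown vector $a$. Centring can only decrease the mean of a nonnegative quadratic form. By (S2) and (6), the mean of the whole expression is therefore at least

$$-t\,\mathbb E_wR^\top(H-H^2)R-\frac{t^2}2\,\mathbb E_wR^\top H^2R\ \ge\ -t\Big(\operatorname{tr}H-\frac34f^2\Big)-t^2f^2.$$

Moreover $\log\det(I+tH)\ge t\operatorname{tr}H-t^2f^2/2$. The logarithm of the right side of (S5) is thus at least

$$\tfrac34tf^2-\tfrac32t^2f^2=f/4-1/6.$$

Integrating over $w$ proves (S4).

By (S3), the factor in (S4) is at most $2e^{-d/8}$ for every such cell. The cells are disjoint, so their probabilities add up to at most one. Summing (S4) over them proves (ii). ∎

### S.3. Counting the candidates

**Lemma 4.** *For any positive definite matrices,*

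$$d(\Gamma_1,\Gamma_3)^2\le4d(\Gamma_1,\Gamma_2)^2+4d(\Gamma_2,\Gamma_3)^2.\tag{S6}$$

*Under condition 6, for $\Gamma_0\in\mathcal G$, the number of $\Gamma\in\mathcal G$ with $d(\Gamma_0,\Gamma)\le t$ is at most $(1+96t)^q$ if $t\le\sqrt r/2$. It is at most $(5\kappa^2)^q(1+96t)^q$ for every $t>0$. In particular $\mathcal G$ is finite, since $d\le\sqrt n$.*

*Proof.* By the Courant–Fischer theorem [20], the number of eigenvalues of $\Lambda^{-1}\Gamma$ above $e^x$ is the least codimension of a subspace on which $v^\top\Gamma v\le e^xv^\top\Lambda v$. The analogous statement holds for the eigenvalues below $e^{-x}$. Let $N_{ij}(x)$ count the eigenvalues of $\Gamma_j^{-1}\Gamma_i$ with $|\log\rho|>x$. Intersecting subspaces gives

$$N_{13}(2x)\le N_{12}(x)+N_{23}(x).$$

Integrate over $x>0$ against $d\psi(x)$, where $\psi(x)=(1-e^{-x})^2$. Since $\varphi(\rho)^2=\psi(|\log\rho|)$ and $\psi(x)\le4\psi(x/2)$, we obtain (S6).

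We now use the volume bound: in a normed space of dimension at most $q$, an $h$-separated subset of a ball of radius $t$ has at most $(1+2t/h)^q$ points. The ball is therefore covered by that many balls of radius $h$. The matrices $Q_\Gamma=\Gamma_0^{1/2}\Gamma^{-1}\Gamma_0^{1/2}$ lie in such a space.

Consider first the $\Gamma\in\mathcal G$ with $d(\Gamma_0,\Gamma)\le t$ and $d_\infty(\Gamma_0,\Gamma)\le1/2$. They satisfy $Q_\Gamma\succeq I/2$ and, by (3), $\|Q_\Gamma-I\|_F\le2t$. For two distinct ones,

$$\tfrac14<d(\Gamma,\Lambda)\le\|Q_\Gamma^{-1/2}(Q_\Lambda-Q_\Gamma)Q_\Gamma^{-1/2}\|_F\le2\|Q_\Lambda-Q_\Gamma\|_F.$$

There are therefore at most $(1+32t)^q$ of them. If $t\le\sqrt r/2$, the restriction on $d_\infty$ follows from (4), which proves the first count.

In general, $\kappa^{-1}I\preceq Q_\Gamma\preceq\kappa I$. Cover these matrices by at most $(1+4\kappa^2)^q$ operator norm balls of radius $1/(2\kappa)$. Two matrices in the same ball satisfy $Q_\Gamma\preceq2Q_\Lambda$ and $Q_\Lambda\preceq2Q_\Gamma$, so $d_\infty(\Gamma,\Lambda)\le1/2$. If both are within $t$ of $\Gamma_0$, then $d(\Gamma,\Lambda)\le3t$ by (S6). The preceding count, centred at one of them, allows at most $(1+96t)^q$ in each ball. ∎

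### S.4. Proof of Theorem 1

Choose $\Gamma_0\in\mathcal G$ with $d(\Sigma,\Gamma_0)\le1/4$. Fix an integer $T\ge1$, and let $\mathcal G_T=\{\Gamma\in\mathcal G:d(\Gamma_0,\Gamma)\le T\}$. By condition 7, $r\to\infty$ and eventually $p^*\le r/4$. By Lemma 4, $|\mathcal G_T|$ is bounded.

*Nearby candidates are stable and select $z^*$.* For $\Gamma\in\mathcal G_T$, (S6) gives $d(\Sigma,\Gamma)\le3T$. By (3) and (4), for large $n$ the matrix $D$ of Lemma 2 satisfies

$$\|D\|_F\le6T,\qquad \|D\|\le6T/\sqrt r.\tag{S7}$$

In either version of the procedure, the penalty of $\Gamma$ lies in $[(1-\zeta)\lambda,(1+\zeta)\lambda]$ with $\zeta=6T/\sqrt r$, and $\zeta\sqrt{p^*}\to0$. With $\tilde e$ computed at that penalty, Lemma 1 gives, for large $n$,

$$\mathbb E\|D\tilde e\|\le\|D\|_F+2\lambda\|D\|\,\|u\|\le6T+12TKL\sqrt{p^*/r}=o(L).$$

Apply Markov's inequality, Lemmas 1 and 2, and a union bound over $\mathcal G_T$. With probability tending to one, every $\Gamma\in\mathcal G_T$ is stable and selects $z^*$. Call this event $\Omega_T$.

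*Distant candidates do not beat $\Gamma_0$.* For $\Gamma\in\mathcal G\setminus\mathcal G_T$, define an event $F_\Gamma$ as follows.

- If $\Gamma_0$ is the quieter of the pair, $F_\Gamma$ is the event that (6) fails when computed with $A=A^*$.
- If $\Gamma$ is the quieter, $F_\Gamma$ is the event that $\Gamma$ is stable and (6) holds.

Let $F$ be the union of these events. On $\Omega_T\setminus F$, no matrix outside $\mathcal G_T$ beats $\Gamma_0$. Write $\Pr_0$ for the law $N(X\beta,\Gamma_0)$, and set

$$S(x)=10\sum_{k\in\mathbb N,\ k\ge x}(97+96k)^qe^{-k/8}.$$

Group the candidates according to $k\le d(\Gamma_0,\Gamma)<k+1$. Lemmas 3 and 4 give

$$\Pr\nolimits_0(F)\le S(T)+(5\kappa^2)^q\,S(\sqrt r/2-1)=S(T)+o(1),$$

because $S(x)=O(e^{-x/16})$ and $\log\kappa=o(\sqrt r)$.

We transfer this bound to the true law. The eigenvalues $\rho_i$ of $\Gamma_0^{-1}\Sigma$ satisfy $|\rho_i-1|\le\frac43\varphi(\rho_i)$, so $\sum_i(\rho_i-1)^2\le1/9$. The second moment of the likelihood ratio under $\Pr_0$ is

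$$\prod_i\big(1-(\rho_i-1)^2\big)^{-1/2}\le(8/9)^{-1/2}\le2.$$

By the Cauchy–Schwarz inequality, $\Pr(F)\le\sqrt{2\Pr_0(F)}$.

*Conclusion.* On $\Omega_T\setminus F$, the matrix $\Gamma_0$ is stable with score at most $T$, and hence so is $\widehat\Sigma$. If they differ, one beats the other, so $d(\Gamma_0,\widehat\Sigma)\le T$. Thus $\widehat\Sigma\in\mathcal G_T$: it selects $z^*$ and satisfies (S7).

The probability that this fails has upper limit at most $\sqrt{2S(T)}$. The procedure does not depend on $T$, and $S(T)\to0$ as $T\to\infty$. This proves both sign consistency and (7). ∎

### S.5. Proof of Theorem 2

Let $Q=\Sigma_0^{1/2}\Sigma_1^{-1}\Sigma_0^{1/2}$, with eigenvalues $\rho_i$ and orthonormal eigenvectors $v_i$. The assumptions and (3) give $\|Q-I\|_F\to0$ and $s\to\infty$. Label the eigenvalues so that $|\rho_1-1|$ is largest and $|\rho_2-1|$ is smallest. Then $|\rho_1-1|\ge d_\infty$ and $|\rho_2-1|=o(n^{-1/2})$.

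*The design.* Put $k=s-1$ and

$$a=\frac{v_1+v_2}{\sqrt2},\qquad \bar a=\frac{v_1-v_2}{\sqrt2},\qquad \gamma=\frac{\rho_1-\rho_2}{\rho_1+\rho_2},\qquad w=\frac1{\sqrt k}\Big(\frac{\bar a}\gamma-\frac a2\Big).$$

Since $\sqrt k|\gamma|\to\infty$, we have $\|w\|\to0$. Let $U=\operatorname{span}(a,v_4,\dots,v_{k+2})$. Choose an orthonormal basis $x_1,\dots,x_k$ of $U$ with sum $\sqrt k\,a$, and set

$$x_s=v_3,\qquad x_{s+1}=v_3+w,\qquad X=\sqrt n\,\Sigma_0^{1/2}[x_1\cdots x_{s+1}].$$

The normalized inner products of the whitened columns are $x_i^\top x_j$ in model 0 and $x_i^\top Qx_j$ in model 1.

Let $\ell=\|w\|^{-1/2}$ and $\lambda=\ell\sqrt n$. Then $\ell\to\infty$, and $\ell=O(n^{1/4})$ because $\|w\|\ge1/(2\sqrt k)$. Take

$$\beta^0=(1,\dots,1,\ 3\lambda/n,\ 0)^\top,\qquad \beta^1=(1,\dots,1,\ 0,\ 3\lambda/n)^\top.$$

In both models the normalized column norms tend to one uniformly and $\|C-I\|\to0$. Conditions 1 and 2 follow.

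*Condition 3.* In model 0, $C=I$, and the quantity to bound is $x_{s+1}^\top(\sqrt k\,a+v_3)=1/2$.

In model 1, let $u_0=2\sqrt k\,a/(\rho_1+\rho_2)$, so that $Qu_0=\sqrt k(a+\gamma\bar a)$. Then

$$x_i^\top Qu_0=1\quad(i\le k),\qquad x_s^\top Qu_0=0,\qquad x_{s+1}^\top Qu_0=1/2.$$

Let $\pi$ be the $Q$-orthogonal projection of $w$ onto $U$, so that $\|\pi\|\to0$. The vector $x^\circ=x_{s+1}-\pi$ is $Q$-orthogonal to $U$. Put

$$\alpha=\frac1{2\,x^{\circ\top}Qx^\circ}\to\frac12,\qquad u_1=u_0+\alpha x^\circ.$$

The vector $u_1$ lies in the span of the active $x_j$, and $x_j^\top Qu_1=1$ for each of them. Hence $C^{-1}z^*_{A^*}$ is the vector of coordinates of $u_1$ in that basis. Its first $k$ entries are $1+o(1)$ uniformly, and its last entry is $\alpha$. The quantity to bound is $x_s^\top Qu_1=\alpha\rho_3\to1/2$.

*Conditions 4 and 5.* For large $n$, in both models, $\|C^{-1}z^*_{A^*}\|_\infty\le2$. Thus $m_j\ge1/2\ge\lambda/n$ for $j\le k$, and $m_j\ge\lambda/n$ for the last active index. This is condition 4.

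In (S1), $k$ of the ratios $t_i/\|a_i\|$ are at least $\sqrt{n/8}$. The remaining three are at least a constant multiple of $\ell$. A Gaussian union bound gives condition 5 with $\eta=1$.

*The two laws merge.* We have $\Sigma_0^{-1/2}X(\beta^1-\beta^0)=3\ell w$, whose squared norm is $9\|w\|$. The Kullback–Leibler divergence of model 1 from model 0 is

$$\frac92\|w\|+\frac12\sum_i\big(\rho_i^{-1}-1+\log\rho_i\big)=O\big(\|w\|+\|Q-I\|_F^2\big)\to0.$$

By Pinsker's inequality, the total variation distance tends to zero. The supports differ, so the two error probabilities of any estimator add up to at least $1-o(1)$. ∎
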